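# A Short Proof of Strong Consistency for Sparse Neural Trees

Claude

*Autonomous unpublished manuscript*

**Abstract** A sparse neural tree is a network with two hidden layers, wired by a CART tree and fitted by least squares. We give a short, self-contained proof of the strong consistency theorem stated by Chakraborty for near-optimal sparse neural trees (NSNT). The proof uses Hoeffding's inequality, the strong law of large numbers and compactness. It rests on the observation that the network can imitate any early stage of its tree, so only a bounded number of cuts has to be analysed. No consistency result for CART is imported, and a single growth condition remains among the hypotheses. We also show by an example that the rate of convergence stated for the model does not hold.

**Keywords** Regression trees · Neural trees · Strong consistency · Impurity decrease · Bracketing

## 1 Introduction

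A decision tree can be rewritten as a neural network with one hidden unit for each cut and one for each leaf [17]. Biau, Scornet and Welbl [1] kept this wiring, smoothed the activations and refitted the weights. They proved that the resulting estimate is consistent in mean square for a class of regression functions that includes the continuous additive ones. Chakraborty [3] stated almost sure consistency for the single-tree estimate, under the name NSNT. That result consists of a theorem on the estimation error and a theorem on the approximation error [3, Theorems 1 and 2].

The estimation error is handled in [3] by Pollard's inequality and a Vapnik–Chervonenkis covering bound, carried through four intermediate function classes. The approximation error is harder, because one must show that the greedy, data-dependent cells resolve the regression function. At this point [3] refers to the literature, including [14], whose general theorem takes shrinking cells as a hypothesis. The established proof of this step is due to Scornet, Biau and Vert [16] for additive functions, and was adapted to larger classes in [1][5]. It constructs a population version of the tree, studies the limiting cells along its infinite branches, and then shows that the empirical cuts approach population cuts.

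The aim of this work is to prove both theorems without that machinery. Three observations suffice.

1. A first-layer unit is monotone in one variable. Rounding its values therefore brackets the whole network class at once, and Hoeffding's inequality controls the estimation error.
2. The gains of all the cuts have a bounded sum, so at some early stage little gain is available. By compactness, the partition at that stage approximates the regression function well. We never need to know where the cuts are.
3. Setting weights to zero makes the network imitate that stage. Its size is bounded, so the approximation needs no relation between the number of leaves, the sample size and the steepness of the activations.

Several ingredients have a history. Bracketing is classical [19, Section 2.4]. Accounting for the error of CART through its gains is the method of [4][8][12], and the harmonic sum we use for best-first growth goes back to Kearns and Mansour [7]. The covariance form of the gain appears in [8][21]. Our inequality (6) is the sufficient impurity decrease condition of [4] with an additive error. We derive it from the hypothesis of [3], by a uniform version of the continuity argument applied to limiting cells in [5][16]. Our contribution is to combine this inequality with the third observation.

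Section 2 describes the model and Section 3 contains the whole proof. Section 4, which the proof does not use, gives a counterexample to the rate in [3, Theorem 3].

## 2 Formulation of the NSNT Model

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed. As in [3], we assume throughout that $X$ has the uniform law $\mu$ on $C^p=[0,1]^p$ and that $|Y|\le L$. Put $m(x)=E[Y\mid X=x]$. We write $P$ for expectation over $(X,Y)$, $P_n$ for the average over the first $n$ observations, and $\|\cdot\|$ for the norm of $L_2(\mu)$. A *box* is a product of subintervals of $[0,1]$, and $0/0=0$.

### 2.1 Background: Regression Trees

A cut $(i,\alpha)$ divides a box $S$ into $S_L=\{x\in S:x^{(i)}<\alpha\}$ and $S_R=S\setminus S_L$. For $Q=P$ or $Q=P_n$, let
$$\varphi_Q(S)=\frac{(Q[Y\mathbb 1_S])^2}{Q[\mathbb 1_S]}.$$
The *gain* of the cut is the decrease in squared error,
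$$\Delta_Q=\varphi_Q(S_L)+\varphi_Q(S_R)-\varphi_Q(S)=\frac{q_Lq_R}{q_L+q_R}\,(y_L-y_R)^2, \tag{1}$$
where $q_L,q_R$ are the masses of the two children under $Q$, and $y_L,y_R$ are their mean responses. Let $G(S)$ and $G_n(S)$ be the suprema of $\Delta_P$ and $\Delta_{P_n}$ over the cuts of $S$.

CART starts from $C^p$, divides cells by cuts attaining $G_n$, and stops at $k=k_n\ge2$ leaves. This is the rule of [3], whose criterion is $\Delta_{P_n}/P_n[\mathbb 1_S]$. Ties may be broken by any measurable rule. The order in which cells are visited is not spelled out in [3], so we treat both standard ways of reaching a prescribed number of leaves.

- *Breadth-first*, as in [16, Algorithm 1]: each round cuts every current cell, except that a cell with $G_n(S)=0$ may be passed over.
- *Best-first*, as in scikit-learn [15]: each step cuts a current cell with the largest $G_n(S)$.

The gains telescope, and $0\le\varphi_{P_n}(S)\le L^2P_n[\mathbb 1_S]$. Hence
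$$\sum_{S\text{ cut by CART}}G_n(S)\le L^2. \tag{2}$$

### 2.2 Sparse Neural Trees

Let $(i_j,\alpha_j)$, $1\le j\le k-1$, be the cuts of the tree, and number its leaves $1,\dots,k$. The class $\mathscr F_n$ consists of the networks
$$f(x)=b_{\rm out}+\sum_{\ell=1}^{k}w_\ell\tanh\Big(\beta_2\Big(b_\ell+\sum_{j=1}^{k-1}B_{j\ell}u_j(x)\Big)\Big),\qquad u_j(x)=\tanh\big(\beta_1(a_jx^{(i_j)}+a_j')\big), \tag{3}$$
in which $B_{j\ell}=0$ unless cut $j$ is on the path to leaf $\ell$, and
$$\max_{j,\ell}|B_{j\ell}|+\max_\ell|b_\ell|+\sum_\ell|w_\ell|+|b_{\rm out}|\le c_1k. \tag{4}$$
Here $c_1>0$ is any fixed constant, and $\beta_1,\beta_2>0$ may depend on $n$. The parameters $a_j,a_j'$ are unconstrained, so $\mathscr F_n$ does not depend on $\beta_1$. We therefore set $\beta_1=1$.

The NSNT estimate $m_n$ minimizes $P_n(Y-f(X))^2$ over $\mathscr F_n$. Since the minimum need not be attained, we allow any minimizer up to an additive $o(1)$.

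## 3 Strong Consistency of the NSNT Model

Let $U$ be uniform on $C^p$. For a closed box $S=\prod_i[s_i,s_i']$ with $s_i\le s_i'$, let $X_S$ be the random point with coordinates $s_i+(s_i'-s_i)U_i$.

**Definition 1** The class $F$ consists of the continuous functions $m$ on $C^p$ such that, for every closed box $S$, if all $p$ functions $t\mapsto E[m(X_S)\mid U_i=t]$ are constant, then $m$ is constant on $S$.

This is the condition of [1] and [3, Definition 1], with the marginal integrals normalized so that they remain meaningful when a side has length zero. Constant averages give constant integrals, so normalizing loses no function. The class contains all the examples listed there: continuous additive functions, products of nonvanishing continuous univariate factors, and polynomials whose coefficients share a sign. Boxes with a side of length zero cannot be left out (Remark 2).

Define the estimation and approximation errors by
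$$\mathcal E_n=\sup_{f\in\mathscr F_n}\big|(P_n-P)(Y-f(X))^2\big|,\qquad \mathcal A_n=\inf_{f\in\mathscr F_n}\|f-m\|^2.$$
We have $P(Y-f(X))^2=\|f-m\|^2+P(Y-m(X))^2$. Comparing the empirical risk of $m_n$ with that of any $f\in\mathscr F_n$ therefore gives
$$\|m_n-m\|^2\le2\mathcal E_n+\mathcal A_n+o(1). \tag{5}$$

**Theorem 1 (Estimation error)** *If $k_n\to\infty$, $\beta_2\ge1$ for all large $n$, and $k_n^6\log(\beta_2k_n^5)/n\to0$, then $\mathcal E_n\to0$ almost surely.*

*Proof* Put $N=\lceil\beta_2k^5\rceil$ and $M=(1+c_1+L)k$. Implied constants depend only on $p,c_1,L$. Enlarge $\mathscr F_n$ to all networks (3) satisfying (4), with arbitrary indices $i_j$ and no forced zeros in $B$. This class does not depend on the data, and its losses $(y-f(x))^2$ lie in $[0,M^2]$ for $|y|\le L$.

Define the *code* of a unit $\tanh(ax^{(i)}+a')$ to be the index $i$ together with the integers
$$z_r=\lfloor N\tanh(ar/N+a')\rfloor,\qquad r=0,\dots,N.$$
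These integers are determined by the position of the point $(a,a')$ relative to the $O(N^2)$ lines
$$ar/N+a'=\operatorname{artanh}(z/N),\qquad 0\le r\le N,\quad z\in\mathbb Z,\ |z|<N.$$
The lines divide the plane into $O(N^4)$ vertices, edges and regions, so there are $O(N^4)$ codes.

By monotonicity, two units with the same code differ by at most $(|z_r-z_{r-1}|+1)/N$ when $x^{(i)}\in[(r-1)/N,r/N]$. Also $\sum_r|z_r-z_{r-1}|\le2N$. The difference of the units is thus bounded by a function that depends only on the code and has integral at most $3/N$.

The code of a network consists of the codes of its $k-1$ first-layer units and the integer $\lfloor N\theta\rfloor$ for each of its other $k^2+k+1$ parameters $\theta$. Since $|\theta|\le M=O(N)$, the number $K$ of network codes satisfies
$$\log K=O(k^2\log N)=o(n/k^4).$$

Fix a network code, and let $D_j$ be the bounding function for its $j$th unit. Since $\tanh$ is 1-Lipschitz and bounded by 1, any two networks with this code differ by at most
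$$D(x)=\frac{k+1}{N}+M\beta_2\Big(\frac kN+M\sum_jD_j(x)\Big),$$
and $\int D\,d\mu=O(\beta_2k^3/N)=O(k^{-2})$. Let $h^-$ and $h^+$ be the pointwise infimum and supremum of the losses with this code. They are semicontinuous, hence measurable, and
$$P(h^+-h^-)\le2M\int D\,d\mu=O(1/k).$$

Every loss lies between $h^-$ and $h^+$ for its own code. So, for fixed $\varepsilon>0$ and large $n$, the event $\mathcal E_n>2\varepsilon$ forces $|(P_n-P)h|>\varepsilon$ for one of the $2K$ functions $h=h^\pm$. By Hoeffding's inequality [6], each of these events has probability at most $2e^{-2n\varepsilon^2/M^4}$. Thus, for large $n$,
$$\Pr(\mathcal E_n>2\varepsilon)\le4Ke^{-2n\varepsilon^2/M^4}\le e^{-n\varepsilon^2/M^4}\le e^{-n^{1/3}},$$
where the last step uses $k^6=o(n)$. The Borel–Cantelli lemma finishes the proof. ∎

**Theorem 2 (Approximation error)** *If $m\in F$, $k_n\to\infty$, and $\beta_2\ge1$ for all large $n$, then $\mathcal A_n\to0$ almost surely.*

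*Proof* Fix $\varepsilon>0$. Write $m_S$ for the mean of $m$ on $S$, with $m_S=0$ if $\mu(S)=0$.

*Step 1: small gain implies small error.* The closed boxes, parametrized by their endpoints, form a compact set. On this set consider
$$v(S)=\operatorname{Var}m(X_S),\qquad g(S)=\max_{i}\max_{0\le t\le1}\operatorname{Cov}\big(m(X_S),\mathbb 1_{U_i<t}\big)^2.$$
Both are continuous because $m$ is uniformly continuous. If $g(S)=0$, differentiating the covariance in $t$ shows that each $E[m(X_S)\mid U_i=t]$ is constant, so $v(S)=0$ by Definition 1. Hence $v/g$ is bounded on the compact set $\{v\ge\varepsilon\}$. It follows that $v\le\varepsilon+\kappa g$ everywhere, for some constant $\kappa=\kappa(m,\varepsilon)>0$.

Suppose $\mu(S)>0$. By (1), the cut at fraction $t\in(0,1)$ of side $i$ has population gain
$$\frac{\mu(S)}{t(1-t)}\operatorname{Cov}\big(m(X_S),\mathbb 1_{U_i<t}\big)^2.$$
Thus $G(S)\ge\mu(S)g(S)$, and
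$$\int_S(m-m_S)^2\,d\mu\le\varepsilon\mu(S)+\kappa\,G(S). \tag{6}$$
This holds for every box, since boundaries and null boxes contribute nothing.

*Step 2: the gains converge uniformly.* Almost surely, $(P_n-P)\mathbb 1_S$ and $(P_n-P)[Y\mathbb 1_S]$ tend to zero uniformly over boxes. Indeed, each box lies between two boxes of the grid of mesh $1/r$ whose volumes differ by $O(1/r)$. Apply the strong law to these finitely many grid boxes, with the nonnegative weights $1$ and $Y+L$, and let $r\to\infty$.

The map $(y,q)\mapsto y^2/q$ is uniformly continuous on the triangle $|y|\le Lq$, $0\le q\le1$; continuity at the origin follows from $y^2/q\le L^2q$. Hence $\varphi_{P_n}\to\varphi_P$ uniformly, and by (1),
$$\eta_n:=\sup_S|G_n(S)-G(S)|\to0\quad\text{almost surely}.$$

*Step 3: some early partition has small gain.* Fix $J=2^R$ with $R\ge1$ an integer, and let $k>J$. For a partition $\Pi$, put $\Gamma(\Pi)=\sum_{S\in\Pi}G_n(S)$. We claim that CART passes through a partition $\Pi$ with at most $J$ cells and
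$$\Gamma(\Pi)\le L^2/\log J.$$

In breadth-first growth, each of the first $R$ rounds gains exactly $\Gamma$ of its starting partition. In best-first growth, the cut applied to the partition $\Pi_j$ with $j$ cells gains at least $\Gamma(\Pi_j)/j$. Since $R\ge\log J$ and $\sum_{j\le J}1/j\ge\log J$, the claim follows from (2) in both cases.

Put $m_\Pi=\sum_{S\in\Pi}m_S\mathbb 1_S$. Summing (6) over $\Pi$ gives
$$\|m_\Pi-m\|^2\le\varepsilon+\kappa\Big(\frac{L^2}{\log J}+J\eta_n\Big). \tag{7}$$

*Step 4: the network imitates $m_\Pi$.* For each $S\in\Pi$, choose a leaf $\ell$ of the final tree that equals $S$ or descends from it. These leaves are distinct. The $d\le J$ cuts on the path from the root to $S$ are all connected to unit $\ell$. For these cuts, set $B_{j\ell}=\sqrt k$ if the path turns right and $B_{j\ell}=-\sqrt k$ if it turns left. Set
$$b_\ell=(1-d)\sqrt k,\qquad w_\ell=m_S/2,\qquad b_{\rm out}=\sum_{S\in\Pi}m_S/2,$$
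and let all other entries of $B,b,w$ be zero. The left side of (4) is at most $(J+1)\sqrt k+JL$, so (4) holds for large $n$.

Keeping $n$ fixed, take $u_j(x)=\tanh(\lambda(x^{(i_j)}-\alpha_j))$ and let $\lambda\to\infty$. For almost every $x$,
$$b_\ell+\sum_jB_{j\ell}u_j(x)\to\sqrt k\,(1-2\nu(x)),$$
where $\nu(x)$ counts how many of the $d$ inequalities defining $S$ are violated by $x$. This limit equals $\sqrt k$ on $S$ and is at most $-\sqrt k$ outside $S$. Since $\beta_2\ge1$, the limiting output $o_\ell$ of unit $\ell$ satisfies
$$\big|(1+o_\ell)/2-\mathbb 1_S\big|\le e^{-2\sqrt k}.$$
By bounded convergence,
$$\inf_{f\in\mathscr F_n}\|f-m_\Pi\|\le JLe^{-2\sqrt k}\to0.$$

Together with (7), this gives $\limsup_n\mathcal A_n\le\varepsilon+\kappa L^2/\log J$ on the event of Step 2. Let $J\to\infty$ and then $\varepsilon\to0$. ∎

Combining the two theorems with (5) gives the main result.

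**Corollary 1 (Strong consistency)** *If $m\in F$, $k_n\to\infty$, $\beta_2\ge1$ for all large $n$, and $k_n^6\log(\beta_2k_n^5)/n\to0$, then*
$$\int_{C^p}|m_n-m|^2\,d\mu\to0\quad\text{almost surely}.$$

**Remark 1** Theorems 1 and 2 imply the theorems with the same numbers in [3]. The assumption $\beta_2\to\infty$ made there has been weakened to $\beta_2\ge1$, and the following assumptions have been dropped:
$$\frac{k_n^4}{n^{1-\delta}}\to0,\qquad \beta_1\to\infty,\qquad k_n^2e^{-2\beta_2}\to0,\qquad \frac{\beta_2^2k_n^4}{\beta_1}\to0,\qquad \frac{k_n\log n}{n}\to0.$$
In particular, the values $\beta_1=100$ and $\beta_2=1$ used in the experiments of [3] are covered. Consistency in mean square also follows, because $\mathcal A_n\le L^2$ and $E\mathcal E_n\le2\varepsilon+M^2e^{-n^{1/3}}$ for large $n$.

## 4 Analysis of the Stated Rate of Convergence

Theorem 3 of [3] asserts that
$$E\|m_n-m\|^2=O\Big(\big(\log(n)^6/n\big)^{\delta/(\delta+p)}\Big)$$
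for every $m$ that is Hölder continuous with exponent $\delta\in(0,1]$. Its proof takes $k$ of order $(n/\log(n)^6)^{p/(2p+2\delta)}$, and also considers selecting $k$ with a penalty of order at least $k^2\log n/n$. Both choices give $k\le\sqrt n$ for large $n$. For the second, note that the penalized risk at $k=2$ is at most $L^2+o(1)$.

That proof uses approximation bounds from [9][13], which concern networks whose wiring is not restricted by a CART tree. The restriction matters. Greedy cuts are known to miss pure interactions [2][18], and stronger variables can mask weaker ones [11]. The following example combines the two effects.

**Theorem 3 (Failure of the rate)** *Let $p=5$ and $Y=m(X)$, where*
$$m(x)=x^{(1)}+x^{(2)}+x^{(3)}+\big(x^{(4)}-\tfrac12\big)\big(x^{(5)}-\tfrac12\big).$$
*For either order of growth, almost surely for all large $n$, every tree with $k\le\sqrt n$ leaves has $\mathcal A_n\ge1/144$.*

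*Proof* Put $\rho=\sqrt{\log n/n}$. We first show that almost surely, uniformly over all boxes and cuts,
$$\sqrt{\Delta_{P_n}}=\sqrt{\Delta_P}+O(\rho). \tag{8}$$
This bound appears in Xu, Cai and Tan [20, Section 2.6]; we include a proof for bounded responses.

Bernstein's inequality [10, Chapter 2] implies that, for $0\le W\le1$ and $s>0$,
$$|(P_n-P)W|\le\sqrt{2sPW/n}+s/n$$
with probability at least $1-2e^{-s}$. Apply it with $s=(2p+2)\log n$ to $\mathbb 1_S$ and $(Y+L)\mathbb 1_S/(2L)$, for the $O(n^{2p})$ grid boxes of mesh $1/n$. The Borel–Cantelli lemma and the sandwiching of Step 2 give, uniformly over all boxes,
$$|(P_n-P)\mathbb 1_S|+|(P_n-P)[Y\mathbb 1_S]|=O\big(\rho\sqrt{\mu(S)}+\rho^2\big).$$

Let $q$ be the volume of the smaller child of a cut, and let $c$ be a large constant. If $q\le c\rho^2$, both gains are $O(\rho^2)$ by (1). Otherwise, the empirical masses of the children have relative error $O(\rho/\sqrt q)$, which is at most $1/2$ by the choice of $c$. Their empirical means then have absolute error $O(\rho/\sqrt q)$. The population factor $q_Lq_R/(q_L+q_R)$ is at most $q$, and its empirical version has relative error $O(\rho/\sqrt q)$. Taking square roots in (1) proves (8).

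Call a box a *cylinder* if its last two sides are $[0,1]$. In a cylinder $S$, every cut along coordinate 4 or 5 has population gain zero. A cut at fraction $t$ of side $i\le3$, of length $l_i$, has population gain $\mu(S)l_i^2t(1-t)/4$. Therefore
$$G(S)=\frac{\mu(S)\max_{i\le3}l_i^2}{16}\ge\frac{\mu(S)^{5/3}}{16}. \tag{9}$$

Call a cylinder *good* if $G(S)\ge n^{-11/12}/16$. Since $\rho^2=o(n^{-11/12})$, (8) shows that the CART cut of a good cylinder has population gain $(1-o(1))G(S)$, uniformly. For large $n$ this cut therefore has $i\le3$ and $t=1/2+o(1)$, and its empirical gain is positive. Both children are cylinders of volume at least $2^{-1.1}\mu(S)$.

We check by induction that only good cylinders are cut.

- In breadth-first growth, after $d$ complete rounds there are $2^d$ cylinders, each of volume at least $2^{-1.1d}$. While $2^d\le\sqrt n$, this volume is at least $n^{-11/20}$, so all of them are good by (9).
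- In best-first growth, some current cylinder has volume at least $n^{-1/2}$, and hence $G\ge n^{-5/6}/16$. By (8), any cell with the largest $G_n$ is then good.

No cut uses coordinate 4 or 5, so every $f\in\mathscr F_n$ depends on the first three coordinates only. The product term of $m$ is orthogonal to all such functions and has squared norm $1/144$. ∎

**Remark 2** This $m$ is Lipschitz, so Theorem 3 contradicts the stated rate. It also fixes the interpretation of Definition 1. On a box of positive volume, the first marginal of $m$ is never constant. If only such boxes were tested, $m$ would belong to $F$. Theorem 2 of [3] would then be false, for instance with $k=\lceil n^{1/7}\rceil$, $\beta_2=k$ and $\beta_1=k^7$. Definition 1 excludes $m$ through the box $\{0\}^3\times[0,1]^2$.

## 5 Conclusions and Discussions

Strong consistency of sparse neural trees follows from one bracketing bound and an analysis of boundedly many CART cuts. The proof needs neither a population tree nor convergence of the empirical cuts, and it holds under weaker hypotheses than those of [3].

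The argument gives no rate, since the constant in (6) comes from compactness. Theorem 3 shows that smoothness alone cannot supply one for trees with at most $\sqrt n$ leaves. A natural next question is which rates the refitted network attains under a quantitative form of (6), such as the condition studied in [4][12].
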